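# EXACT RISK BOUNDS AND ASYMPTOTICALLY OPTIMAL STOPPING IN UNIMODAL DENSITY ESTIMATION

Claude

*Autonomous unpublished manuscript*

Independent observations are drawn from a density $f$ on the line that is known only to be unimodal. Call a sequential procedure valid if its expected $L_1$ error is at most a given number $w$ for every such $f$. Let $N(f,w)$ be the least expected sample size at $f$ among valid procedures, including those designed for that particular $f$. We determine $N(f,w)$ for every unimodal $f$, up to absolute constant factors in $N$ and in $w$. We then show that a single valid procedure has expected sample size $(1+o(1))N(f,w)$, as $w\to0$, at every unimodal $f$ whose second derivative is continuous and $O(|x|^{-3-\alpha})$ for some $\alpha>0$. At these densities $N(f,w)$ is of order $(\int f^{1/2}|f'|^{1/4})^2w^{-5/2}$. No such procedure exists if two derivatives are replaced by Hölder smoothness of any lower order. The optimal procedure is not explicit, but an explicit one attains the order $w^{-5/2}$ at the same densities.

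*AMS subject classifications.* Primary 62G07, 62L12; secondary 62G10, 62G20.

*Key words and phrases.* Unimodal density, assigned risk, stopping rule, total variation, instance optimality.

## 1. Introduction and summary

Let $X_1,X_2,\ldots$ be independent with common density $f$ on the real line. We wish to sample until $f$ can be estimated with risk at most $w$, and no longer.

Martinsek (1992) treated this problem for kernel estimates under integrated squared error, and Kundu and Martinsek (1997) treated $L_1$ error. Their rules estimate the unknown constant in an asymptotic formula for the risk. The resulting bound holds in the limit $w\to0$ with $f$ fixed, so it gives no assurance at the value of $w$ actually used. Efficiency is measured against a fixed-sample kernel estimate, which leaves open whether some other procedure could stop sooner. Efroimovich (1989) and Efromovich (1995) allow arbitrary procedures, but their criterion is the worst case over a Sobolev class.

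This paper asks for a bound that holds at every $w$ under a purely qualitative assumption. It also asks for a sample size that no competitor with the same guarantee can improve at the true density.

Let $\mathcal U$ be the class of unimodal densities, those that are nondecreasing on $(-\infty,x_0)$ and nonincreasing on $(x_0,\infty)$ for some $x_0$. They may be unbounded or discontinuous, and their tails are arbitrary. Write $\|\cdot\|$ for the $L_1$ norm and $P(I)=\int_If$.

A *procedure* consists of a stopping time $T$, almost surely finite under each $f\in\mathcal U$, and an integrable estimate $\hat f$ based on $X_1,\ldots,X_T$. Randomization is allowed. For $0<w\le1$, the procedure is *$w$-valid* if

$$E_f\|\hat f-f\|\le w\qquad\text{for every }f\in\mathcal U.\tag{1.1}$$

Our benchmark is

$$N(f,w)=\inf\{E_fT:\ (T,\hat f)\text{ is }w\text{-valid}\}.\tag{1.2}$$

The infimum is taken separately for each $f$. It is the sample size needed by someone who has guessed $f$ exactly but must still honor (1.1).

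Call $f\in\mathcal U$ *regular* if it is twice continuously differentiable on the line and

$$f''(x)=O(|x|^{-3-\alpha})\quad\text{as }|x|\to\infty,\text{ for some }\alpha>0.\tag{1.3}$$

The normal, logistic, Gumbel and Student densities, including the Cauchy, are regular. So are unimodal finite mixtures of them.

The first result shows that (1.1) can be achieved at the rate of a kernel estimate.

**THEOREM 1.** *The explicit procedure defined by (2.10) is $w$-valid, and $E_fT<\infty$ for every density $f$. If $f$ is regular, then $E_fT\le C_fw^{-5/2}$ for $0<w\le1$, where $C_f$ depends only on $f$.*

The second result evaluates (1.2) without any smoothness. For a countable family $\mathcal P$ of disjoint bounded open intervals, let $f_{\mathcal P}$ equal $P(I)/|I|$ on each $I\in\mathcal P$ and zero elsewhere. Put

$$S(f,v)=\inf\Big\{\sum_{I\in\mathcal P}P(I)^{2/3}:\ \|f-f_{\mathcal P}\|\le v\Big\}.\tag{1.4}$$

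**THEOREM 2.** *There is an absolute constant $C>1$ such that, for every $f\in\mathcal U$ and $0<w\le1/(2C)$,*

$$C^{-1}w^{-2}S(f,Cw)^{3/2}\le N(f,w)\le Cw^{-2}S(f,w/C)^{3/2}.\tag{1.5}$$

*If $f$ is regular, then $A(f)=\int f^{1/2}|f'|^{1/4}$ is positive and finite, and for absolute constants $c',C'>0$,*

$$c'A(f)^2\le\liminf_{w\to0}w^{5/2}N(f,w)\le\limsup_{w\to0}w^{5/2}N(f,w)\le C'A(f)^2.\tag{1.6}$$

The main result is that, to first order, a correct guess of a regular density saves nothing.

**THEOREM 3.** *There are $w$-valid procedures $(T_w,\hat f_w)$, depending on $w$ alone, such that for every regular $f$,*

$$E_f(T_w)/N(f,w)\to1\qquad\text{as }w\to0.\tag{1.7}$$

Thus one family of stopping rules is asymptotically best at all regular densities at once. No valid competitor is superefficient relative to it, even at a single regular density. The order of smoothness required cannot be lowered.

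**THEOREM 4.** *Let $1<s<2$, and let $(T_w,\hat f_w)$ be any family of $w$-valid procedures. There is an $f\in\mathcal U$, equal to the standard normal density outside $[1,2]$ and with $f'$ Hölder continuous of order $s-1$, for which $\limsup_{w\to0}E_f(T_w)/N(f,w)=\infty$.*

REMARK 1. Consider a kernel estimate with a bounded, symmetric, compactly supported probability kernel and the best nonrandom bandwidth. Its $L_1$ risk $R_n$ at a regular $f$ satisfies
$$\liminf n^{2/5}R_n\ge c\Big\{\Big(\int\sqrt f\Big)^4\int|f''|\Big\}^{1/5}$$
with $c>0$ absolute [Devroye and Györfi (1985), Chapter 5]. Since $\sup|f'|\le\int|f''|$, we have $A(f)^2\le(\int\sqrt f)^2(\int|f''|)^{1/2}$. By (1.6) and (1.7), the exact guarantee therefore costs asymptotically at most an absolute multiple of the sample size that this ideal kernel estimate needs.

REMARK 2. Integrated squared error cannot be used in (1.1). Given a procedure with finite mean integrated squared error at a bounded $f\in\mathcal U$, choose $n$ and $K$ with $P_f(T\le n,\int\hat f^2\le K)\ge1/2$. Mix $f$, with weight $1/(4n)$, with the uniform density on $(x_0,x_0+\varepsilon)$. The mixture is unimodal and gives the event probability at least $1/4$. Its $L_2$ norm is unbounded as $\varepsilon\to0$.

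REMARK 3. The procedure in Theorem 3 selects a near-minimizer in (1.2), and its proof takes effect only for extremely small $w$. It should be read as an existence theorem. We do not show that $w^{5/2}N(f,w)$ converges.

Several lines of earlier work enter the proofs. Birgé (1987, 1997) obtained $L_1$ risk bounds for monotone and unimodal densities, with worst-case rate $n^{-1/3}$ on bounded classes. Hengartner and Stark (1995) constructed exact shape-restricted confidence envelopes. The rate $n^{-1/3}$ corresponds to $w^{-3}$ observations.

The smaller exponent $5/2$ is known for testing a *specified* discrete distribution against alternatives with few modes [Daskalakis, Diakonikolas, Servedio, Valiant and Valiant (2013); Diakonikolas, Kane and Nikishkin (2015)]. Those bounds concern the worst null distribution. The power $2/3$ in (1.4), and the weights in Lemma 2, come from the instance-optimal multinomial test of Valiant and Valiant (2017). Balakrishnan and Wasserman (2019) developed that approach for Lipschitz densities.

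Theorem 1 checks an estimate on fresh data, as Robins and van der Vaart (2006) do. The benchmark (1.2) is a sequential counterpart of the one that Cai, Low and Xia (2013) used for pointwise confidence intervals, where it is attained within a constant factor. We know of no earlier version of (1.5) or (1.7).

The idea behind Theorem 3 is as follows. A pilot sample leaves a set of plausible densities, and we select the member $g$ with the smallest benchmark. The best procedure for $g$ cannot simply be applied to the data, because it may detect that $f\ne g$. We therefore turn the data into a synthetic sample. With high probability the synthetic density is unimodal for every unimodal $f$, which preserves validity. When $f$ is regular, the synthetic sample is also indistinguishable from a sample from $g$, which gives efficiency. Transforming samples in order to reduce one test to another is a familiar device [see Goldreich (2016)]. Here the transformation must preserve the shape constraint while removing an unknown smooth discrepancy.

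Below, $c$ and $C$ denote positive absolute constants and $C_f$ a constant depending only on $f$. Their values may change from line to line. Put $\langle x\rangle=(1+x^2)^{1/2}$. Integrating (1.3) shows that a regular $f$ satisfies

$$|f^{(k)}(x)|\le C_f\langle x\rangle^{-1-k-\alpha},\qquad k=0,1,2.\tag{1.8}$$

## 2. Proof of Theorem 1

Three lemmas for fixed sample sizes are needed. They will be used again in Sections 3 and 4.

Let $\mathcal P$ be as in (1.4). Cut each $I\in\mathcal P$ at the points whose distance from an end of $I$ is $2^{-k}|I|$, $k\ge1$. Call the resulting intervals $W$ the *pieces* of $I$. Every piece has two neighbors in $I$, each at least half as long as itself, and $\sum_{W\subset I}(|W|/|I|)^{2/3}\le3$.

For integrable $u$ and $g$, and for $\mathcal Q\subset\mathcal P$, define

$$D(u)=3\sum_W\Big|\int_Wu\Big|+3\sup_J\Big|\int_Ju\Big|,\qquad B(g,\mathcal Q)=\sum_{I\in\mathcal Q}\int_I|g-\bar g_I|.\tag{2.1}$$

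Here $W$ ranges over all pieces, $J$ ranges over all intervals, and $\bar g_I$ is the average of $g$ on $I$.

**LEMMA 1.** *If $f\in\mathcal U$, $g$ is integrable and $\mathcal Q\subset\mathcal P$, then*

$$\int_{\cup\mathcal Q}|f-g|\le D(f-g)+4B(g,\mathcal Q).\tag{2.2}$$

PROOF. Suppose $f$ is monotone on $I$, and put $u=f-\bar g_I$. There is at most one piece on which $u$ takes both signs. By monotonicity, the integral of $u_+$ over that piece is at most $2|\int_Wu|$ for one neighbor $W$. The same holds for $u_-$ and the other neighbor. Hence
$$\int_I|u|\le3\sum_{W\subset I}\Big|\int_Wu\Big|\le3\sum_{W\subset I}\Big|\int_W(f-g)\Big|+3\int_I|g-\bar g_I|.$$

At most one $I$ contains the mode. That interval splits into at most three intervals on which $u$ has constant sign, so there
$$\int_I|u|\le3\sup_J\Big|\int_J(f-g)\Big|+\int_I|g-\bar g_I|.$$
Now use $|f-g|\le|u|+|g-\bar g_I|$ and sum over $I$. □

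The next lemma gives an upper estimate of $D(f-g)$ that is reliable for every density.

**LEMMA 2.** *Let an integrable $g$, an integer $n\ge1$ and weights $Q_I>0$, $I\in\mathcal P$, be given. Put $s=1+\sum Q_I^{2/3}$, assumed finite, and $r=s^{3/4}n^{-1/2}$. There is a statistic $U\ge0$, based on $2n$ observations, such that for every density $f$,*

$$E\{D(f-g)-U\}_+\le Cr,\tag{2.3}$$

$$EU\le C\bigg[r+\|f-g\|+\Big\{s\sum_IQ_I^{-2/3}|I|\int_I(f-g)^2\Big\}^{1/2}+\sum_I\int_I\Big(f-\frac{Q_I}{2|I|}\Big)_+\bigg],\tag{2.4}$$

$$EU\le C\Big[n^{-1/2}+\|f-g\|+E\sum_W|\hat P(W)-P(W)|\Big],\tag{2.5}$$

*where $\hat P$ is the empirical measure of the first $n$ observations.*

PROOF. Let $\hat P'$ be the empirical measure of the other $n$ observations. Write
$$G_W=\int_Wg,\qquad\Delta_W=P(W)-G_W,\qquad q_W=Q_I|W|/|I|\quad(W\subset I).$$
Then $\sum q_W^{2/3}\le3s$. Let $H$ be the finite set of pieces with $|G_W|\le q_W$ and $q_W\ge(r/s)^3$. Define
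$$Z=\sum_{W\in H}q_W^{-2/3}\{\hat P(W)-G_W\}\{\hat P'(W)-G_W\},$$
$$U_1=2(3sZ_+)^{1/2}+\sum_{W\notin H}\{\hat P(W)+|G_W|\},$$
$$U_2=\sum_W|\hat P(W)-G_W|,\qquad U_3=\sup_J\Big|\hat P(J)-\int_Jg\Big|,$$
and take $U=3\min(U_1,U_2)+3U_3$.

Put $\theta=EZ=\sum_Hq_W^{-2/3}\Delta_W^2$ and $\theta_0=r^2/s=s^{1/2}/n$. The covariance matrix of the $\hat P(W)$ is dominated by the diagonal matrix with entries $P(W)/n$. Therefore
$$\operatorname{Var}Z\le\frac2n\sum_Hq_W^{-4/3}\Delta_W^2P(W)+\frac1{n^2}\sum_Hq_W^{-4/3}P(W)^2.$$
On $H$ we have $P(W)\le q_W+|\Delta_W|$, $\ q_W^{1/3}/n\le\sqrt3\,\theta_0$ and $q_W^{-1/3}/n\le\theta_0^{1/2}$. It follows that

$$\operatorname{Var}Z\le C(\theta\theta_0+\theta^{3/2}\theta_0^{1/2}+\theta_0^2).\tag{2.6}$$

If $\theta\ge\theta_0$, Chebyshev's inequality bounds the probability of $Z<\theta/4$ by $C(\theta_0/\theta)^{1/2}$. So in all cases $E(\theta^{1/2}-2Z_+^{1/2})_+\le C\theta_0^{1/2}$. Since $\sum_H|\Delta_W|\le(3s\theta)^{1/2}$, and $\sum_{W\notin H}\hat P(W)$ has variance at most $1/n$,
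$$E\Big(\sum_W|\Delta_W|-U_1\Big)_+\le Cr.$$
The same bound holds for $U_2$. Indeed, $EU_2\ge\sum|\Delta_W|$ by Jensen's inequality, and $\operatorname{Var}U_2\le C/n$ by the Efron–Stein inequality. Also $E\sup_J|\hat P(J)-P(J)|\le Cn^{-1/2}$ by the Dvoretzky–Kiefer–Wolfowitz inequality. These facts give (2.3) and (2.5).

For (2.4), note first that (2.6) implies $E(sZ_+)^{1/2}\le C\{r+(s\theta)^{1/2}\}$. By the Cauchy–Schwarz inequality,
$$\theta\le\sum_IQ_I^{-2/3}|I|\int_I(f-g)^2.$$
The second term of $U_1$ has mean at most $\|f-g\|+2\sum_{W\notin H}|G_W|$. Pieces with $|G_W|\le q_W<(r/s)^3$ contribute at most $(r/s)\sum q_W^{2/3}\le3r$ to the last sum. A piece with $|G_W|>q_W$ satisfies
$$|G_W|\le2(|G_W|-q_W/2)\le2|\Delta_W|+2\{P(W)-q_W/2\}_+.$$
Summing over pieces completes the proof. □

We apply Lemma 2 to a transformed kernel estimate. Fix a bounded kernel $K$ supported on $[-1,1]$, with $\int K=1$ and $\int tK(t)\,dt=\int t^2K(t)\,dt=0$. For $0<\beta\le1$, put
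$$\hat g(x)=\frac1{m\beta\langle x\rangle}\sum_{k=1}^mK\Big(\frac{\operatorname{arsinh}x-\operatorname{arsinh}X_k}{\beta}\Big).$$
For $0<h\le1\le\Lambda$, let $\mathcal P_h$ consist of the intervals $(\sinh ih,\sinh(i+1)h)$, $i\in\mathbb Z$, with weights $\Lambda h/(1+i^2h^2)$. Compute $U$ for $g=\hat g$ from $2n$ further observations. We call this a *trial* with parameters $(m,\beta,n,h,\Lambda)$.

**LEMMA 3.** *For every density $f$, a trial satisfies*

$$E\{D(f-\hat g)-U\}_+\le C\Lambda^{1/2}h^{-1/4}n^{-1/2}.\tag{2.7}$$

*Moreover, $EU+EB(\hat g,\mathcal P_h)\to0$ if $h,\beta\to0$ and $nh,m\beta\to\infty$.*

*If $f$ is regular, there are a constant $\Lambda_f$ and a bounded function $e_f$, with $e_f(\beta)\to0$ as $\beta\to0$, such that for $\Lambda\ge\Lambda_f$ and $\mathcal Q\subset\mathcal P_h$,*

$$EU+E\|\hat g-f\|\le C_f\{\Lambda^{1/2}h^{-1/4}n^{-1/2}+(m\beta)^{-1/2}\}+\beta^2e_f(\beta),\tag{2.8}$$

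$$B(\hat g,\mathcal Q)\le2\|\hat g-f\|+Ch\int_{\cup\mathcal Q}\langle x\rangle|f'(x)|\,dx.\tag{2.9}$$

PROOF. Here $s\le C\Lambda^{2/3}h^{-1/3}$, so (2.3) gives (2.7).

For the convergence statement, we use the fact that a kernel estimate with an integrable kernel of integral one is $L_1$-consistent for every density when $\beta\to0$ and $m\beta\to\infty$ [Devroye and Lugosi (2001), Chapter 9]. Thus $E\|\hat g-f\|\to0$. We have
$$B(\hat g,\mathcal Q)\le2\|\hat g-f\|+B(f,\mathcal Q),$$
and $B(f,\mathcal P_h)\to0$ by approximating $f$ with continuous functions of compact support.

It remains to treat the last term of (2.5). Fix $R\ge1$ and $k$. There are $O(1/h)$ pieces $W\subset I$ such that $I$ meets $[-R,R]$ and $|W|\ge2^{-k}|I|$. Together they contribute $O((nh)^{-1/2})$. The other pieces contribute at most twice their probability. They lie in the union of $\{|x|>R\}$ and a set of Lebesgue measure at most $CR2^{-k}$. Their probability is therefore small, uniformly in $h$, when $R$ and then $k$ are large.

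Now let $f$ be regular. Since $B(f,\mathcal Q)\le\sum_{\mathcal Q}|I|\int_I|f'|$, and $|I|$ is comparable to $h\langle x\rangle$ on $I$, (2.9) follows.

Write $u_*(t)=u(\sinh t)\cosh t$ and $\|u\|_*^2=\int u_*(t)^2(1+t^2)\,dt$. By (1.8), $f_*$ and $f_*''$ are continuous and $O(e^{-\alpha|t|})$. The variance part of $E\|\hat g-f\|_*^2$ is thus at most $C_f/(m\beta)$. The bias of $\hat g_*(t)$ equals
$$\beta^2\int\!\!\int_0^1z^2K(z)(1-y)\{f_*''(t-\beta yz)-f_*''(t)\}\,dy\,dz.$$
By dominated convergence its weighted $L_2$ norm is $o(\beta^2)$, and it is at most $C_f\beta^2$ for all $\beta\le1$.

The second and third terms in (2.4) are at most $C\|\hat g-f\|_*$. The fourth vanishes for large $\Lambda$ by (1.8), because $Q_I/|I|\ge c\Lambda\langle x\rangle^{-1}(1+\operatorname{arsinh}^2x)^{-1}$ on $I$. This proves (2.8). □

PROOF OF THEOREM 1. Put $n_i=\lceil32^iw^{-5/2}\rceil$ and $h_i=n_i^{-2/5}$. For $i=i_0,i_0+1,\ldots$, run a trial on fresh observations with parameters $(n_i,n_i^{-1/5},n_i,h_i,i)$. Stop, and report $\hat g_i$, at the first $i$ for which

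$$U_i+4B(\hat g_i,\mathcal P_{h_i})\le w/2.\tag{2.10}$$

The trials are independent. By Lemma 3, the probability that (2.10) fails tends to zero as $i\to\infty$ for every density. Hence $E_fT<\infty$.

For $f\in\mathcal U$, Lemma 1 and (2.7) bound the risk by
$$w/2+Cw\sum_{i\ge i_0}i^{1/2}4^{-i}.$$
This is at most $w$ for a suitable absolute constant $i_0$.

For regular $f$ and $i\ge\Lambda_f$, (2.8) and (2.9) show that the left side of (2.10) has mean at most $C_fi^{1/2}4^{-i}w$. So (2.10) fails with probability at most $1/64$ for all $i$ beyond an index that depends only on $f$. It follows that $E_fT\le C_fw^{-5/2}$. □

## 3. Proof of Theorem 2

Fix $f\in\mathcal U$ with mode $x_0$. The quantiles of orders $k2^{-l}$ divide the support into $2^l$ open intervals, which we call the *cells of depth $l$*. For a cell $I$ and $0<\lambda\le1$, put
$$p_I=P(I),\qquad a_I=\lambda p_I^{-1/3},\qquad\operatorname{osc}(I)=\sup_I\log f-\inf_I\log f.$$
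Call $I$ *active* if $a_I\le1$ and $\operatorname{osc}(I)>a_I$. There are finitely many active cells, and every ancestor of an active cell is active. Define
$$M(\lambda)=1+\sum_{I\text{ active}}p_I^{2/3}.$$
Along any family of distinct nested cells, the $a_I$ are distinct terms of a geometric sequence with ratio $2^{1/3}$. For such a family,

$$\sum a_I\le5\max a_I.\tag{3.1}$$

**LEMMA 4.** *We have $M(\lambda)\le M(\lambda/2)\le5M(\lambda)$ and $S(f,4\lambda M(\lambda))\le2M(\lambda)$. Also $\lambda M(\lambda)\to0$ as $\lambda\to0$.*

PROOF. A cell that is active for $\lambda$ is active for $\lambda/2$. If a cell of depth at least 3 is active for $\lambda/2$, then its ancestor three levels up is active for $\lambda$. Hence $M(\lambda/2)\le5+2\{M(\lambda)-1\}$.

The maximal inactive cells partition the support up to a null set, and their values $p_I^{2/3}$ sum to at most $2M(\lambda)$. Let $\mathcal P$ consist of those with $a_I\le1$. Each of these is bounded and satisfies $\int_I|f-\bar f_I|\le(e^{a_I}-1)p_I\le2\lambda p_I^{2/3}$. Each omitted cell has $p_I\le\lambda p_I^{2/3}$. This proves the bound on $S$.

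Finally,
$$\lambda\{M(\lambda)-1\}=\int f(x)\sum_{I\ni x,\ I\text{ active}}a_I\,dx.$$
The sum is at most 5. At almost every point of the support, $\operatorname{osc}(I)\to0$ along the cells containing that point. By (3.1), the sum tends to zero there as $\lambda\to0$, and dominated convergence applies. □

The next lemma uses the same cells to construct unimodal alternatives that are hard to detect. Because $f$ may be irregular, the perturbations act on all scales at once.

**LEMMA 5.** *Write $M=M(\lambda)$, and suppose that $\rho=\lambda M\le1$. There is a random density $f^\dagger\in\mathcal U$ such that*

$$\|f^\dagger-f\|\le\rho,\qquad E\|f^\dagger-f\|\ge c_1\rho,\tag{3.2}$$

*where $0<c_1\le1$ is absolute. The total variation distance between the law of $n$ observations from $f$ and the mixture law of $n$ observations from $f^\dagger$ is at most $C(n\rho^2M^{-3/2})^{1/2}$.*

PROOF. If $M<68$, take an interval $J$ with $P(J)=1/2$ whose closure contains $x_0$. Put $f^\dagger=f\{1+\rho(2\cdot1_J-1)\}$. This density is unimodal, its distance from $f$ is $\rho$, and its chi-squared divergence from $f$ is $\rho^2$. Pinsker's inequality finishes this case. Assume from now on that $M\ge68$.

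*Rich cells.* Call an active cell *rich* if at least ten of its descendants seven levels down are active. Cells of depth at most 6 contribute less than 16 to $M$. Group the other active cells by their ancestor seven levels up. Since $9\cdot2^{-14/3}<1/2$ and $2^{7/3}<6$, we get $M\le17+M/2+6\sum_{\text{rich}}p_I^{2/3}$. Thus

$$\sum_{I\text{ rich}}p_I^{2/3}\ge M/24.\tag{3.3}$$

*The perturbations.* A rich cell $I$ has five active descendants, seven levels down, on the same side of $x_0$. From left to right, call them $I_1,I',I_2,I'',I_3$.

For $J\in\{I_1,I_2,I_3\}$, put $\omega_J=\min\{\operatorname{osc}(J),1\}$, so that $\omega_J\ge a_J$. Choose an interval $(y_J,y_J+\omega_J)$ between $\inf_J\log f$ and $\sup_J\log f$. Write $[z]_0^1$ for $z$ truncated to $[0,1]$.

- If $J$ is to the right of $x_0$, let $h_J=[(y_J+\omega_J-\log f)/\omega_J]_0^1$ on $(x_0,\infty)$, and $h_J=0$ elsewhere.
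- If $J$ is to the left of $x_0$, let $h_J=[(\log f-y_J)/\omega_J]_0^1$ on $(-\infty,x_0)$, and $h_J=1$ elsewhere.

In either case $h_J$ is 0 to the left of $J$ and 1 to its right. The numbers
$$m_1=\int(h_{I_1}-h_{I_2})f,\qquad m_2=\int(h_{I_2}-h_{I_3})f$$
are each at least $2^{-7}p_I$, and their sum is at most $p_I$. Define
$$\varphi_I=\frac{a_I}{p_I}\{m_2(h_{I_1}-h_{I_2})-m_1(h_{I_2}-h_{I_3})\}.$$
Then

$$\int\varphi_If=0,\qquad2^{-7}a_I1_{I'}\le|\varphi_I|\le a_I1_I.\tag{3.4}$$

With independent fair signs $\sigma_I$, put $\Phi=\sum_{\text{rich}}\sigma_I\varphi_I$ and $f^\dagger=f(1+\Phi/10)$. By (3.1), $|\Phi|\le5$, so $f^\dagger$ is a density.

*Unimodality.* On either side of $x_0$ we can write $\Phi=H(\log f)$, where $H$ is continuous and piecewise linear, and almost everywhere
$$|H'(y)|\le\sum_J\frac{a_J}{\omega_J}1\{y_J<y<y_J+\omega_J\}.$$
The sum is over the selected cells on that side. Disjoint cells on one side have disjoint intervals $(y_J,y_J+\omega_J)$. So the cells that contribute at a given $y$ are nested.

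If $J^*$ is the smallest of them, each has $\omega_J\ge\omega_{J^*}\ge a_{J^*}$. By (3.1), $|H'|\le5$. Since $1+\Phi/10\ge1/2$, the change in $\log(1+\Phi/10)$ between two points on the same side is, in absolute value, at most the change in $\log f$. Hence $f^\dagger$ is monotone on each side, in the same direction as $f$.

*Distance.* By (3.4), $\|f^\dagger-f\|\le\sum a_Ip_I\le\rho$. By Jensen's inequality, (3.4) and (3.1),
$$E|\Phi|\ge\max_I|\varphi_I|\ge c\sum_Ia_I1_{I'}.$$
Integrating against $f$ and using (3.3) gives (3.2).

*Indistinguishability.* We use Ingster's second moment method [see Ingster and Suslina (2003)]. Let $\Gamma_{IJ}=\int\varphi_I\varphi_Jf/100$ for rich $I$ and $J$. This vanishes unless the cells are nested, and $|\Gamma_{IJ}|\le a_Ia_Jp_J$ when $J\subset I$. Summing a geometric series over the ancestors of each $J$ gives
$$\sum_{I,J}\Gamma_{IJ}^2\le C\sum_Ja_J^4p_J^2\le C\lambda^4M.$$

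Let $\sigma'$ be an independent copy of $\sigma$, and let $\gamma_k$ be the eigenvalues of $\Gamma$. One plus the chi-squared divergence of the mixture equals
$$E(1+\sigma^{\mathsf T}\Gamma\sigma')^n\le E\exp(n\sigma^{\mathsf T}\Gamma\sigma')\le\prod_k(1-n^2\gamma_k^2)^{-1/2}\le\exp(Cn^2\lambda^4M),$$
provided $n\lambda^2M^{1/2}\le c$. The second inequality follows on replacing each sign vector in turn by a standard normal vector, using $\cosh z\le e^{z^2/2}$.

Since $n\lambda^2M^{1/2}=n\rho^2M^{-3/2}$, this proves the asserted bound when that quantity is at most $c$. Otherwise the bound is trivial for large $C$. □

**LEMMA 6.** *If $f$ is regular, then $0<A(f)<\infty$ and $v^{1/2}S(f,v)^{3/2}\to A(f)^2/2$ as $v\to0$.*

PROOF. Finiteness follows from (1.8), and positivity holds because $f$ is not constant.

Let $F$ be a compact subset of $\{f'\ne0\}$, and consider families with $\|f-f_{\mathcal P}\|\le v\to0$. The intervals that meet $F$ have lengths tending uniformly to zero. They cover all of $F$ except a set whose measure tends to zero. For these intervals, uniformly,
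$$\Big(\int_I|f-\bar f_I|\Big)^{1/4}P(I)^{1/2}=(2^{-1/2}+o(1))\int_If^{1/2}|f'|^{1/4}.$$
By Hölder's inequality, the left sides sum to at most $v^{1/4}\{\sum P(I)^{2/3}\}^{3/4}$. Letting $F$ increase gives the lower bound.

For the upper bound, fix $R\ge1$. Where $f>0$, let $\kappa$ be $f^{1/2}|f'|^{-3/4}$ truncated to $[\langle x\rangle/R,R\langle x\rangle]$. Elsewhere let $\kappa=\langle x\rangle$. Partition the line at the points where $\int_0^xdy/\kappa(y)$ is a multiple of $t$. As $t\to0$, (1.8) and dominated convergence give
$$t^{-1}\|f-f_{\mathcal P}\|\to\frac14\int\kappa|f'|,\qquad t^{1/3}\sum_IP(I)^{2/3}\to\int f^{2/3}\kappa^{-1/3}.$$
Both integrals tend to $A(f)$ as $R\to\infty$, because $\langle x\rangle|f'|$ and $f^{2/3}\langle x\rangle^{-1/3}$ are integrable. This gives the upper bound. □

PROOF OF THEOREM 2. *Lower bound.* Put $k=6/c_1$, and assume $2k^2w\le1$. By Lemma 4 there is a $\lambda\in\{1,\frac12,\frac14,\ldots\}$ with
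$$\lambda M(\lambda)\ge k^2w>(\lambda/2)M(\lambda/2).$$
For this $\lambda$, the same lemma gives

$$k^2w\le\rho<2k^2w,\qquad S(f,4k^2w)\le10M.\tag{3.5}$$

Let $n=cM^{3/2}\rho^{-2}$. Take $c$ so small that the distance in Lemma 5, for $\lfloor n\rfloor$ observations, is at most $1/k$.

Suppose a $w$-valid procedure has $E_fT\le n/k$. By Markov's inequality, the event $\{T\le n,\ \|\hat f-f\|\le kw\}$ has probability at least $1-2/k$ under $f$. It therefore has probability at least $1-3/k$ under the mixture. On this event, $\|\hat f-f^\dagger\|\ge\|f^\dagger-f\|-kw$. Averaging (1.1) over $f^\dagger$ and using (3.2),
$$w\ge c_1\rho-3\rho/k-kw=3\rho/k-kw\ge2kw,$$
which is false. Thus $N(f,w)\ge n/k$, and (3.5) gives the lower bound in (1.5).

*Upper bound.* Denote the given density by $f_0$ and the true density by $f$. Let $v=cw$, with $c$ small. Choose a family $\mathcal P$ of intervals of positive $f_0$-probability such that
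$$\|f_0-(f_0)_{\mathcal P}\|\le v,\qquad\sum_I\Big(\int_If_0\Big)^{2/3}\le2S(f_0,v).$$
Use Lemma 2 with $g=f_0$ and $Q_I=2\int_If_0$. Since $S(f_0,v)\ge1/2$, we have $s\le CS(f_0,v)$.

For $i\ge1$, compute $U_i$ from fresh data with $n=2^in_0$, where $n_0=\lceil C_0s^{3/2}w^{-2}\rceil$ and $C_0$ is a large absolute constant. Stop and report $f_0$ as soon as $U_i\le w/16$. Let $T_0\le\infty$ be the resulting sample size.

Both $f$ and $f_0$ have integral one. So the part of $\|f-f_0\|$ outside $\cup\mathcal P$ is at most $D(f-f_0)/3$ plus twice the $f_0$-probability of that set. Together with Lemma 1, this gives $\|f-f_0\|\le2D(f-f_0)+4v$ for every $f\in\mathcal U$. By (2.3),
$$E_f\big[\|f-f_0\|;\,T_0<\infty\big]\le w/8+C\sum_{i\ge1}s^{3/4}(2^in_0)^{-1/2}+4v\le w/2.$$

Under $f_0$, (2.4) gives $EU_i\le C(s^{3/4}n_0^{-1/2}+v)\le w/64$. Each stage then fails with probability at most $1/4$, so $E_{f_0}T_0\le Cn_0$.

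Run the procedure of Theorem 1, at accuracy $w/2$, on the same observations. Report the estimate of whichever rule stops first. The combined procedure is $w$-valid and stops no later than $T_0$. This proves (1.5), and (1.6) follows from Lemma 6. □

## 4. Proof of Theorem 3

It suffices to define the procedure for $w$ below an absolute constant, since Theorem 1 covers the other values. Inequalities in this section are asserted for such $w$. Put

$$\begin{gathered}\ell=\log(1/w),\qquad\eta=1/\ell,\qquad L=e^{\sqrt\ell},\qquad\delta=L^{-3},\\ b=w^{0.78},\qquad\zeta=w^{0.79},\qquad d=w^{0.8}.\end{gathered}\tag{4.1}$$

The quantities in the first line are all $w^{o(1)}$.

The procedure starts with a pilot sample of size $\lceil w^{-2.45}\rceil$, whose empirical measure is denoted by $\hat P$. Let $\mathcal J$ be the set of intervals with endpoints in $d\mathbb Z\cap[-L-1,L+1]$. Define
$$\mathcal C=\Big\{g\in\mathcal U:\ \Big|\Big(\int_Jg\Big)^{1/2}-\hat P(J)^{1/2}\Big|\le w^{1.2}\text{ for all }J\in\mathcal J\Big\},$$
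$$\mathcal G=\{g\in\mathcal C:\ g\text{ is twice continuously differentiable and }g,|g'|,|g''|\le\ell\}.$$

A binomial proportion $\hat p$ from $n$ observations satisfies $\Pr(|\sqrt{\hat p}-\sqrt p|>t)\le2e^{-nt^2}$. This follows from Chernoff's bound, since relative entropy dominates squared Hellinger distance. A union bound therefore gives

$$P_f(f\notin\mathcal C)\le w^2\qquad\text{for every }f\in\mathcal U.\tag{4.2}$$

Also, if $f\in\mathcal C$ and $g\in\mathcal G$, then

$$\Big|\frac1{|J|}\int_J(f-g)\Big|\le5w^{1.2}(\ell/|J|)^{1/2},\qquad J\in\mathcal J.\tag{4.3}$$

For $|J|=d$, the right side is at most $\ell d$.

Assume that $\mathcal G$ is not empty. Let $\chi_i(x)=(1-|x/b-i|)_+$. Let $\mathcal B$ be the set of integers $i$ such that $[(i-2)b,(i+2)b]\subset[-L,L]$ and every $g\in\mathcal G$ has $|g'|\ge\delta$ on that interval. Put $\chi=\sum_{i\in\mathcal B}\chi_i$, so that $0\le\chi\le1$.

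For $g\in\mathcal G$, write $G_i=\int\chi_ig$ and $P_i=\int\chi_if$. The synthetic sample will have density

$$\tilde f=g+(1-\eta)\sum_{i\in\mathcal B}\chi_i\Big(\frac{G_i}{P_i}f-g\Big).\tag{4.4}$$

The next two lemmas give the properties of $\tilde f$ described in Section 1. The first assumes no smoothness of $f$.

**LEMMA 7.** *Let $f\in\mathcal C$ and $g\in\mathcal G$. For each $i\in\mathcal B$, on the support of $\chi_i$,*

$$g\ge\frac{\delta^2}{2\ell},\qquad|f/g-1|\le\zeta,\qquad\Big|\frac{G_i}{P_i}f-g\Big|\le3\zeta g.\tag{4.5}$$

*Moreover, $|P_i/G_i-1|\le\zeta$ and $\tilde f\in\mathcal U$.*

PROOF. By symmetry, suppose that $g'\le-\delta$ on $[(i-2)b,(i+2)b]$. Choose two grid intervals of length $d$ in $[(i-2)b,(i-1)b-2d]$ whose left endpoints are at least $b/2$ apart. The average of $g$ on the left one exceeds that on the right one by at least $\delta b/2>2\ell d$. By (4.3), the average of $f$ is also larger on the left one. So the mode of $f$ lies to the left of $(i-1)b-2d$, and $f$ is nonincreasing from that point on.

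For $x$ in the support of $\chi_i$, the value $f(x)$ is therefore between the averages of $f$ on the two grid intervals adjacent to the one containing $x$. By (4.3) and $|g'|\le\ell$, it follows that $|f(x)-g(x)|\le3\ell d$.

A nonnegative function on the line with $|g''|\le\ell$ satisfies $g\ge g'^2/(2\ell)$. This gives the first inequality in (4.5). The second follows because $6\ell^2d/\delta^2\le\zeta$. Integrating it gives $|P_i/G_i-1|\le\zeta$, and then the third inequality.

The function $\tilde f$ is nonnegative and has integral one. Consider a component of $\{\chi>0\}$ on which $g$ decreases. There $f$ is nonincreasing, and in the sense of Stieltjes measures,
$$\begin{aligned}\mathrm d\tilde f={}&\{1-(1-\eta)\chi\}g'\,\mathrm dx+(1-\eta)\sum_i\chi_i\frac{G_i}{P_i}\,\mathrm df+(1-\eta)\sum_i\chi_i'\Big(\frac{G_i}{P_i}f-g\Big)\mathrm dx\\ \le{}&(-\eta\delta+6\zeta\ell/b)\,\mathrm dx\le0,\end{aligned}$$
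because $\zeta/b=w^{0.01}$. In the same way, $\tilde f$ is nondecreasing on the components where $g$ increases.

Outside these components $\tilde f=g$. At their endpoints $\tilde f$ is continuous, because $f$ is bounded on them and $\chi$ vanishes at the endpoints. So $\tilde f$ is unimodal. □

**LEMMA 8.** *If both $f$ and $g$ belong to $\mathcal G$, then*

$$\sup_{|x|\le L}|f'(x)-g'(x)|\le C\ell w^{0.48},\qquad|\tilde f-g|\le w^{1.26+o(1)}g,\tag{4.6}$$

*where the term $o(1)$ depends only on $w$.*

PROOF. Let $|x|\le L$. Choose two adjacent intervals of $\mathcal J$, of common length $t\in[w^{0.48},2w^{0.48}]$, whose union contains $x$. The difference between the averages of $f-g$ on them is $t$ times a weighted average of $f'-g'$ over their union. By (4.3) and $|f''-g''|\le2\ell$,
$$|f'(x)-g'(x)|\le10\ell^{1/2}w^{1.2}t^{-3/2}+4\ell t\le C\ell w^{0.48}.$$

On the support of $\chi_i$, this and (4.5) give
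$$|(f/g)'|=|f'-g'-(f/g-1)g'|/g\le w^{0.48+o(1)}.$$
So $f/g$ varies by at most $w^{1.26+o(1)}$ on that support. The number $P_i/G_i\ge1/2$ is a weighted average of $f/g$ over the same set. The second assertion now follows from (4.4). □

PROOF OF THEOREM 3. To *fall back at accuracy $v$* will mean to run the $v$-valid procedure of Theorem 1 on fresh observations and report its estimate. The procedure has three steps, each using new data.

*Step 1.* Take the pilot sample. If $\mathcal G$ is empty, fall back at accuracy $w/2$. Otherwise put $h=w\ell^8$, and let $\mathcal R$ consist of the intervals of $\mathcal P_h$ on which $\chi$ is not identically one.

*Step 2.* Let $j_0=\lfloor\frac12\log_2\ell\rfloor$. For $j=j_0,j_0-1,\ldots,1$ in turn, run a trial with parameters
$$m=\lceil2^{-j}w^{-5/2}\rceil,\qquad\beta=32^jw^{1/2},\qquad n=\lceil w^{-5/2}/\ell\rceil,\qquad h=w\ell^8,\qquad\Lambda=\ell.$$
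From its output $(\hat g_j,U_j)$, compute
$$V_j=2U_j+4B(\hat g_j,\mathcal R)+4w^{1/5}B(\hat g_j,\mathcal P_h).$$
At the first $j$ with $V_j\le2^{-j-1}w$, go to Step 3. If there is no such $j$, fall back at accuracy $w/2$.

*Step 3.* Put $w_j=(1-2^{-j})w$. Choose $g\in\mathcal G$ and a $w_j$-valid procedure $(T^\circ,\hat f^\circ)$ such that

$$E_gT^\circ\le\inf_{u\in\mathcal G}N(u,w_j)+1.\tag{4.7}$$

The set $\mathcal G$ is determined by finitely many counts. These choices can therefore be fixed in advance, and they raise no question of measurability.

Feed this procedure with synthetic observations, generated as follows.

- Each real observation $X$ is placed in queue $i\in\mathcal B$ with probability $\chi_i(X)$, and is discarded with probability $1-\chi(X)$.
- Begin with $\lceil w^{-2}\rceil$ real observations, and take one more for each synthetic observation required.
- With probability $(1-\eta)G_i$, a synthetic observation is the next unused member of queue $i$. With the remaining probability, it is drawn from the known density proportional to $\{1-(1-\eta)\chi\}g$.

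Abandon the step, and fall back at accuracy $\eta w$, if a requested queue is empty. Do the same if the procedure has not stopped after $n_1=\lceil Lw^{-5/2}\rceil$ synthetic observations. Otherwise report

$$\hat f=\frac{\hat f^\circ-g}{1-\eta}+(1-\chi)\hat g_j+\sum_{i\in\mathcal B}\frac{\int\chi_i\hat g_j}{G_i}\,\chi_ig.\tag{4.8}$$

Finally, replace any reported estimate of norm greater than 2 by zero. This never increases the error, and it makes the error at most 3.

*Validity.* Let $f\in\mathcal U$. Condition on Steps 1 and 2, and suppose that $f\in\mathcal C$ and that Step 3 is reached with index $j$.

If real sampling were continued forever, the queues would be independent i.i.d. sequences with densities $\chi_if/P_i$. Drawing on these infinite queues would give an i.i.d. sample from $\tilde f$. This holds although the $P_i$ are unknown. The actual run agrees with this ideal run until the step is abandoned. By Lemma 7, $\tilde f\in\mathcal U$, so

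$$E\big[\|\hat f^\circ-\tilde f\|;\text{ Step 3 is completed}\big]\le w_j.\tag{4.9}$$

Rearranging (4.4) gives
$$f=\frac{\tilde f-g}{1-\eta}+(1-\chi)f+\sum_i\frac{P_i}{G_i}\chi_ig+\sum_i\Big(\frac{P_i}{G_i}-1\Big)\chi_i\Big(\frac{G_i}{P_i}f-g\Big).$$
The last sum has norm at most $3\zeta^2$ by Lemma 7. With $u=f-\hat g_j$, comparison with (4.8) yields

$$\|\hat f-f\|\le\frac{\|\hat f^\circ-\tilde f\|}{1-\eta}+\int_{\cup\mathcal R}|u|+\sum_i\Big|\int\chi_iu\Big|+3\zeta^2.\tag{4.10}$$

An interval $I\in\mathcal P_h$ that meets $[-L,L]$ has length at most $ChL$. For $x,y\in I$, therefore, $\sum_i|\chi_i(x)-\chi_i(y)|\le2|I|/b\le w^{1/5}$. Replacing each $\chi_i$ on $I$ by its value at one point of $I$ gives
$$\sum_i\Big|\int\chi_iu\Big|\le D(u)/3+w^{1/5}\|u\|.$$
Apply Lemma 1 with $\mathcal Q=\mathcal R$ and with $\mathcal Q=\mathcal P_h$. The two middle terms of (4.10) then sum to at most $V_j+2Y_j$, where $Y_j=\{D(f-\hat g_j)-U_j\}_+$.

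Using (4.9), and allowing for the fallback, the conditional risk is at most
$$\frac{w_j}{1-\eta}+2^{-j-1}w+2Y_j+3\zeta^2+\eta w\le w\Big(1-\frac1{2\sqrt\ell}+\frac4\ell\Big)+2Y_j.$$
If Step 3 is not reached, the conditional risk is at most $w/2$.

We may regard all $j_0$ trials as defined, whether or not they are carried out. By (2.7), $EY_j\le Cw/\ell$ for each $j$. Taking (4.2) into account, the risk is at most
$$w\Big(1-\frac1{2\sqrt\ell}+\frac4\ell+\frac{Cj_0}{\ell}\Big)+3w^2.$$
This is at most $w$ for all $w$ below an absolute constant, which proves (1.1).

*Efficiency.* Now let $f$ be regular. For small $w$, (4.2) shows that $f\in\mathcal G$ with probability at least $1-w^2$. Whatever the pilot sample, the conditional expected sample size is at most $w^{-5/2+o(1)}$, by Theorem 1 and the cap $n_1$. So the event $f\notin\mathcal G$ contributes $o(w^{-5/2})$ to $E_fT_w$, as does Step 1 itself. From here on, condition on a pilot sample with $f\in\mathcal G$. The estimates below are uniform over such samples.

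Suppose that $|x|\le L-1$ and $|f'(x)|\ge2\delta$. By Lemma 8, every $g\in\mathcal G$ has $|g'|\ge\delta$ within distance $4b$ of $x$. Hence $x\notin\cup\mathcal R$. By (1.8),
$$h\int_{\cup\mathcal R}\langle x\rangle|f'|\le C_fw\ell^8(L^{-\alpha}+L^2\delta)=o(w).$$
It follows from (2.8) and (2.9) that, for each fixed $j$,
$$\limsup_{w\to0}EV_j/w\le C_f4^{-j}.$$

Let $\hat\jmath$ be the index accepted in Step 2, with $\hat\jmath=0$ if there is none. Markov's inequality gives $\limsup_{w\to0}\Pr(\hat\jmath<j)\le C_f2^{-j}$ for every $j$. Therefore

$$E\,2^{-\hat\jmath}\to0.\tag{4.11}$$

The trials of Step 2 use at most $\{2^{1-\hat\jmath}+o(1)\}w^{-5/2}$ observations. Its fallback has probability $o(1)$ and expected cost $O(w^{-5/2})$. So the expected cost of Step 2 is $o(w^{-5/2})$.

Consider Step 3 with index $j$. A random choice between a $(w/2)$-valid procedure, with probability $2^{1-j}$, and a $w$-valid procedure is $w_j$-valid. Since $f\in\mathcal G$, (4.7) and Theorem 1 give

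$$E_gT^\circ\le N(f,w_j)+1\le N(f,w)+C_f2^{-j}w^{-5/2}+1.\tag{4.12}$$

By Lemma 8, the chi-squared divergence of $\tilde f$ from $g$ is at most $w^{2.52+o(1)}$. By Pinsker's inequality, samples of size $n_1$ from $\tilde f$ and from $g$ are within total variation distance $w^{0.01+o(1)}$. Consequently

$$E_{\tilde f}\min(T^\circ,n_1)\le E_gT^\circ+o(w^{-5/2}),\qquad P_{\tilde f}(T^\circ>n_1)=O(1/L).\tag{4.13}$$

Next consider the queues. At each draw, queue $i$ receives an observation with probability $P_i$ and is asked for one with probability $(1-\eta)G_i$. By Lemma 7, the difference between these probabilities is at least $(\eta-\zeta)G_i\ge w^{0.79}$. Add fictitious requests during the first $\lceil w^{-2}\rceil$ real observations, which can only increase the chance of a shortage. By Hoeffding's inequality, a given queue is short at a given later time with probability at most $\exp(-cw^{-2}w^{1.58})$. Summing over $i\in\mathcal B$ and the $n_1$ possible times, the probability of a shortage is smaller than any power of $w$.

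Thus Step 3 is abandoned with probability $O(1/L)$. The fallback then costs $O(\ell^{5/2}w^{-5/2})$ on average, so its contribution is $o(w^{-5/2})$. Apart from the fallback, Step 3 uses at most $\lceil w^{-2}\rceil+\min(T^\circ,n_1)$ real observations. Combining (4.11)–(4.13),
$$E_fT_w\le N(f,w)+o(w^{-5/2}).$$
By (1.6), the remainder is $o(N(f,w))$. Validity gives $E_fT_w\ge N(f,w)$, and (1.7) follows. □

## 5. Proof of Theorem 4

Let $\phi$ be the standard normal density. Let $\psi\ne0$ be smooth, with compact support in $(0,1)$ and integral zero. For independent fair signs $\sigma_{ji}$, put
$$f(x)=\phi(x)+\gamma\sum_{j\ge1}2^{-js}\sum_{i=0}^{2^j-1}\sigma_{ji}\,\psi\big(2^j(x-1)-i\big).$$
Constants in this section may depend on $s$, $\psi$ and $\gamma$.

Since $s>1$, the differentiated series converges uniformly. For small $\gamma>0$, every such $f$ is therefore a unimodal density, and these densities are uniformly bounded away from zero on $[1,2]$. Splitting the series where $2^{-j}$ is comparable to $|x-y|$ shows that $|f'(x)-f'(y)|\le C|x-y|^{s-1}$. The partition $\mathcal P_h$, with $h$ a small multiple of $v$, gives $S(f,v)\le Cv^{-1/3}$. By Theorem 2,

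$$N(f,w)=O(w^{-5/2}).\tag{5.1}$$

Fix $j$ and the signs at all other levels. For a small constant $\varepsilon>0$, put
$$k=2^j,\qquad w=\varepsilon k^{-s},\qquad n=\varepsilon k^{2s+1}.$$
Let $\mathcal A$ be the set of sign vectors at level $j$ for which $E_fT_w\le n/8$. We claim that $|\mathcal A|\le2^ke^{-k/16}$ when $k$ is large.

Suppose not. A Hamming ball of radius $k/4$ has at most $2^ke^{-k/8}$ members. So $\mathcal A$ contains at least $e^{k/16}$ vectors at mutual distances greater than $k/4$. If $\varepsilon$ is small, the corresponding densities are at mutual $L_1$ distances at least $ck^{-s}>16w$. Their mutual Kullback–Leibler divergences are at most $Ck^{-2s}$.

Under each of these densities, with probability at least $3/4$, the procedure stops by time $n$ with error at most $8w$. It then identifies the sign vector. Fano's inequality gives
$$\frac34\cdot\frac k{16}\le C\varepsilon k+\log2,$$
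which is false for small $\varepsilon$ and large $k$. This proves the claim.

By the Borel–Cantelli lemma, for almost every choice of signs,
$$E_fT_w>n/8=c\,w^{-2-1/s}\qquad\text{at }w=\varepsilon2^{-js},\text{ for all large }j.$$
Since $2+1/s>5/2$, comparison with (5.1) proves the theorem. □
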